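# Stable Cooperative Training with Limited Generators: a Characterization for Convex Discriminator Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Language GANs are often trained by refitting the generator on its own distribution, reweighted by a discriminator. Generative Cooperative Networks (GCN; Lamprier et al., 2022) are known to converge when both networks have unlimited capacity. We drop this assumption. We consider finite text spaces, smooth convex losses, arbitrary generator families, and discriminators trained to optimality within a convex class.

Among all smooth reweighting rules that favor higher scores, the rules free of cycles at vanishing learning rates are exactly those affine in the discriminator's own loss on generated texts. A fixed weight function is free of cycles at all step sizes if and only if it is also log-convex. GCN, MaliGAN and SeqGAN fail the first condition.

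Up to scale and shift, exactly one loss repairs GCN while keeping its weights and its ideal discriminator. With this loss and an exponential output layer, every improving refit makes discrimination harder, for any generator family. Exact refits give convergent targets for standard networks with bounded weights, and approach the global optimum at rate $O(1/T)$ for convex generator families.

## 1. Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) are difficult to train on text. Since outputs are discrete, the discriminator serves as a reward or as a sample weight (Yu et al., 2017; Che et al., 2017). This reward moves with the generator, and training is often unstable (Caccia et al., 2020).

Lamprier et al. (2022) placed these methods in one template. At each round, a discriminator $D_t$ is trained against the generator $p_{t-1}$, the two are combined into a target $q_t$, and the generator is refitted to $q_t$ by maximum likelihood. For their choice $q_t\propto p_{t-1}D_t$, called GCN, they give convergence with an ideal discriminator and progress with any sufficiently accurate one. Both statements require $p_t=q_t$ exactly. They expect reasonable behavior from real architectures, and close by suggesting that another discriminator loss might improve stability.

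Limited capacity is the case that matters, since an unlimited generator recovers the data distribution by maximum likelihood alone. We therefore ask which losses and reweighting rules remain stable when both networks are limited.

The answer is restrictive. The weights must be an affine function of the loss that the discriminator pays on generated texts. Any other smooth rule can drive the generator around a closed curve forever, even when the discriminator solves a convex problem exactly at every step.

We make three contributions, for finite text spaces and convex discriminator classes:

- We characterize the smooth order-preserving samplers that cannot cycle at vanishing learning rates, and the weight functions that cannot cycle at any step size (Theorems 2.1 and 2.2).
- We derive the loss that repairs GCN and prove guarantees for it without capacity assumptions (Theorem 2.3). Monotonicity survives inexact discriminators and sampled refits (Theorem 3.1).
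- We show that the published GCN iteration can oscillate with a one-parameter generator and a logistic regression discriminator (Proposition 4.1).

## 2. Cooperative Training with Limited Networks

Let $\mathcal Y$ be a finite set of at least four texts, and let $\Delta$ be the set of distributions with full support on it. The data distribution $p_d$ is arbitrary and may be empirical.

A discriminator is a score function $f:\mathcal Y\to I$, where $I$ is an open interval. It belongs to a nonempty compact convex class $\mathcal F\subset I^{\mathcal Y}$, such as a bounded linear head on frozen features. Its loss is
$$\mathcal L(f,p)=\mathbb E_{p_d}[a(f)]+\mathbb E_{p}[b(f)],$$
where $a,b\in C^2(I)$ satisfy $a'<0<b'$, $a''\ge0$ and $b''>0$. For $p\in\Delta$, the minimizer $f_p$ over $\mathcal F$ is unique and continuous in $p$. The value
$$\Phi(p)=\min_{f\in\mathcal F}\mathcal L(f,p)$$
measures how hard $p$ is to tell from the data. Cross-entropy corresponds to $a=-\log D$ and $b=-\log(1-D)$, where $D=\sigma(f)$ and $\sigma$ is the sigmoid.

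A **sampler** is a $C^1$ map $h:\Delta\times I^{\mathcal Y}\to\Delta$ that preserves order: $q=h(p,f)$ satisfies
$$f(y)>f(y')\ \Longrightarrow\ q(y)/p(y)>q(y')/p(y').$$
It may depend on all of $p$ and $f$, so adaptive temperatures and baselines are allowed. A **link** is a positive, strictly increasing $C^1$ function $w$ on $I$. It defines the sampler $q\propto p\,w(f)$.

Write $q_p=h(p,f_p)$. The **gain** of a refit from $p$ to $p'$ is
$$\Gamma(p,p')=KL(q_p\|p)-KL(q_p\|p')=\mathbb E_{q_p}[\log(p'/p)].$$

> **Algorithm 1: Cooperative training** (after Lamprier et al., 2022)
>
> **Input:** a generator family $\mathcal G$ and $p_0\in\mathcal G\cap\Delta$. For $t=1,2,\dots$:
> 1. Set $f_t=\arg\min_{f\in\mathcal F}\mathcal L(f,p_{t-1})$ and $q_t=h(p_{t-1},f_t)$.
> 2. Choose $p_t\in\mathcal G$ with $\Gamma(p_{t-1},p_t)\ge0$.

The refit is **exact** if $p_t$ minimizes $KL(q_t\|\cdot)$ over $\mathcal G$. All iterates stay in $\Delta$, because $q_t$ has full support.

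We consider two kinds of failure. A **cycle** is a sequence $p_1,\dots,p_k,p_{k+1}=p_1$ in $\Delta$ with $\Gamma(p_i,p_{i+1})>0$ for all $i$. A sampler is **stable** if it has no cycle, whatever $p_d$ and $\mathcal F$.

A **rotating family** is a periodic $C^1$ curve $\theta\mapsto p_\theta\in\Delta$ on which the policy gradient is always positive:
$$\mathbb E_{q_{p_\theta}}[\partial_\theta\log p_\theta]>0\qquad\text{for all }\theta .$$
On such a family, gradient training circles forever under every schedule with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. A fine discretization of the curve is a cycle.

**Theorem 2.1.** *A sampler $h$ has no rotating family, whatever $p_d$ and $\mathcal F$, if and only if for every $(p,f)$ there is a number $c=c(p,f)$ with $b(f)+c>0$ and*
$$h(p,f)\propto p\cdot\big(b(f)+c\big).\tag{1}$$
*When (1) fails, a rotating family exists with $\mathcal F$ a point or a segment.*

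We call samplers of the form (1) **aligned**. Large steps require one more condition.

**Theorem 2.2.**

*(i) A link $w$ is stable if and only if $w$ is a positive multiple of $b+c$ for a constant $c$, and $\log w$ is convex.*

*(ii) If $b(s)=e^s$, a sampler is stable if and only if it has the form (1) with $c(p,f)\ge0$.*

*(iii) Every cycle becomes a periodic orbit of exact refits on a finite generator family, once texts carry one extra token that the discriminator and the sampler ignore.*

The proofs are in Appendices A.3 and A.4.

Under cross-entropy, the only aligned rewards are affine in $-\log(1-D)$. This excludes $D$, used by SeqGAN and GCN, and $D/(1-D)$, used by MaliGAN. It also excludes the non-saturating reward $\log D$, shifted to be positive on a bounded interval. These rewards have rotating families however small $I$ is, so restricting the logits does not help. For the aligned link, log-convexity reads $b(s)+c\ge e^s$. Hence **no link is stable for cross-entropy when $I=\mathbb R$**.

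The theorems also dictate a repair. Suppose that we keep the GCN target $q\propto pD$. Alignment forces $b=D$, up to scale and shift. Suppose also that the unrestricted optimum should remain $D=p_d/(p_d+p)$. The first-order condition then gives $da/dD=-(1-D)/D$, so the loss must be
$$\mathcal L=\mathbb E_{p_d}[D-\log D]+\mathbb E_p[D].\tag{2}$$
Log-convexity holds for the output layer $D=e^f$, with $I=(-\infty,0)$. We call this combination **repaired GCN**.

By Theorem 2.2(ii), the stable samplers for this loss are exactly the smooth mixtures of $p$ with $pD/\mathbb E_p[D]$ that preserve order. The target of Lamprier et al. is thus the most aggressive stable choice, once paired with (2).

For the next theorem, a set or function is *definable* if it has a first-order description using real arithmetic, inequalities and $\exp$. The distributions of a ReLU Transformer with weights in a closed box form a compact definable subset of $\Delta$.

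**Theorem 2.3.** *Run Algorithm 1 with a log-convex link $w=b+c$. Let $Z_t=\mathbb E_{p_{t-1}}[w(f_t)]$ and $\bar w=\max_{f\in\mathcal F,\,y}w(f(y))$.*

*(a) For every $\mathcal G$ and every $t$,*
$$\Phi(p_t)\ \ge\ \Phi(p_{t-1})+Z_t\,\Gamma(p_{t-1},p_t).$$

*(b) Suppose that refits are exact, $\mathcal G\subset\Delta$ is compact, and $\mathcal G,\mathcal F,a,b$ are definable. Then $q_t$ converges, and every limit point of $p_t$ is an exact refit of its own target. If also $a''>0$ and distinct members of $\mathcal F$ differ on the support of $p_d$, then $p_t$ converges.*

*(c) Suppose that refits are exact and $\mathcal G$ is closed and convex. Then*
$$\max_{p\in\mathcal G}\Phi(p)-\Phi(p_T)\ \le\ \frac{\bar w\,\log\big(1/\min_y p_0(y)\big)}{T}.$$

The proof is in Appendix A.5. No part requires $\mathcal G$ to contain the data or the targets, or $\mathcal F$ to contain the ideal discriminator.

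For repaired GCN, $\bar w<1$. If $\mathcal F$ contains the constant discriminator $D=1/2$, then $1\le\Phi\le1+\log2$, and (a) gives
$$\sum_{t\ge1}Z_t\,\Gamma(p_{t-1},p_t)\le\log 2 .$$
This bound does not depend on the text length, the architecture or the learning rate.

When $\mathcal F$ contains the ideal discriminators along the run, repaired and published GCN have the same iterates. In that case $1+\log 2-\Phi(p_t)=KL\big(p_d\|\tfrac{p_d+p_t}2\big)$, which identifies the divergence that ideal GCN decreases on a limited generator family.

Convexity of $\mathcal F$ cannot simply be dropped, whatever the link. Let $p_d$ be uniform, and let $\mathcal F$ consist of two score functions that differ by swapping the scores of texts 1 and 2. Let $p_\pm=p_d\pm x(e_1-e_2)$ with $x>0$ small. The optimal discriminator gives the higher score to whichever of the two texts is less likely. The target then favors that text, so $p_+,p_-$ is a cycle.

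## 3. Stable Cooperation for NLG

### 3.1. Learning algorithm

Conditional generation is covered by taking $\mathcal Y$ to be the set of context–output pairs, with the same context marginal for all generators. Discriminators on unfinished sequences are covered by taking $\mathcal Y$ to be the set of prefixes, cut at a uniformly random position.

In practice, discriminators are approximate and refits use finitely many samples. A refit can also make log-probabilities arbitrarily negative, which prevents estimating its gain. Algorithm 2 handles these issues by clipping. Write $[x]_M=\max(-M,\min(x,M))$.

> **Algorithm 2: Repaired GCN with samples**
>
> **Input:** $p\in\Delta$ and parameters $\gamma,M,\varepsilon,m$. Repeat:
> 1. Find $\hat f\in\mathcal F$ whose loss (2) is at most $\Phi(p)+\varepsilon$. Set $D=e^{\hat f}$.
> 2. Propose $p'\in\Delta$ by any method, for instance $D$-weighted fine-tuning on samples of $p$.
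> 3. Average $D(y)\,[\log(p'(y)/p(y))]_M$ over $m$ fresh samples $y\sim p$.
> 4. If the average is at least $\gamma$, set $p\leftarrow p'$. Otherwise stop.

**Theorem 3.1.** *Assume that $\mathcal F$ contains the constant discriminator $D=1/2$. For $\gamma,\delta\in(0,1)$, set*
$$M=\log\frac8\gamma,\qquad \varepsilon=\Big(\frac{\gamma}{16M}\Big)^2,\qquad T=\Big\lceil\frac2\gamma\Big\rceil,\qquad m=\Big\lceil\frac{32M^2}{\gamma^2}\log\frac{2T}\delta\Big\rceil .$$
*With probability at least $1-\delta$, the following all hold:*

- *every accepted refit increases $\Phi$ by at least $\gamma/2$;*
- *Algorithm 2 stops within $T$ rounds;*
- *the rejected proposal satisfies $\mathbb E_p\big[D\,[\log(p'/p)]_M\big]<5\gamma/4$.*

The proof is in Appendix A.6. The parameters do not depend on $\mathcal Y$ or on the generator. The theorem does not bound the cost of steps 1 and 2. A nonconvex family of neural discriminators can be used through the convex hull of its scores, that is, through geometric ensembles $\prod_iD_i^{\alpha_i}$.

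### 3.2. Sampling strategies

**Normalization within a batch.** GCN divides each weight by the sum of the weights in its batch. For a batch of size $m\ge2$ drawn from $p$, the expected update is that of the sampler
$$q(y)=p(y)\,m\,\mathbb E\Big[\frac{D(y)}{D(y)+S}\Big],$$
where $S$ is the sum of the other $m-1$ weights. The ratio $q(y)/p(y)$ is strictly concave in $D(y)$. By Theorem 2.1, this sampler has a rotating family even under the loss (2). Estimating the normalizer on an independent batch preserves alignment.

**Selection by rank.** Keeping the better of two samples is a simple form of discriminator-guided search. It is discontinuous at ties, so Theorem 2.1 does not cover it. The local argument behind the theorem still applies and yields a rotating family even for a frozen discriminator (Appendix A.2).

## 4. A Six-Text Example

The generator families behind Theorem 2.1 are built for the purpose. Instability also occurs in a plain model where both training problems are convex.

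A text has two tokens $(\xi,j)$, with $\xi\in\{-1,1\}$ and $j\in\{-1,1,*\}$. The generator learns only the law of the first token:
$$p_x(\xi,j)=\frac{1+\xi x}{2}\,\mu_j\quad(|x|\le1),\qquad p_d(\xi,j)=\frac{\nu_j}2 .$$
The discriminator is the logistic regression $D=\sigma(\theta_0+\theta_1g_j+\theta_2\,\xi\phi_j)$ with $\theta\in\mathbb R^3$. The constants are:

| $j$ | $\mu_j$ | $\nu_j$ | $g_j$ | $\phi_j$ |
|---|---|---|---|---|
| $\pm1$ | $(1-\delta)\sigma(-j)$ | $\sigma(j)$ | $j$ | $1$ |
| $*$ | $\delta$ | $0$ | $10\log(1/\delta)$ | $\delta^{-2}$ |

**Proposition 4.1.** *Consider GCN with the cross-entropy loss, the optimal logistic regression and exact refits. For all sufficiently small $\delta>0$, the correct value $x=0$ is a repelling fixed point, and there is an orbit of period two.*

The proof is in Appendix A.7. The cause is a rare generated token that receives a very high score and dominates the discriminator's response. This generator family is convex, so Theorem 2.3(c) applies to repaired GCN on it, for any compact convex discriminator class.

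## 5. Related Work

The closest work is Lamprier et al. (2022), whose template extends reward-augmented maximum likelihood (Norouzi et al., 2016) and MaliGAN (Che et al., 2017). Boosted density estimation also multiplies a model by classifier outputs (Tu, 2007; Grover & Ermon, 2018; Cranko & Nock, 2019), but keeps the whole product instead of refitting a limited generator. Husain et al. (2026) study the refinement of a generative model by a restricted discriminator class through convex duality. The convergence analysis of Wu et al. (2026) for adversarial fine-tuning assumes infinite capacity.

Cycles in GANs are well known for simultaneous updates (Mescheder et al., 2018; Hsieh et al., 2021). In zero-sum games, solving the discriminator's problem accurately is a standard remedy, which yields approximate stationarity under smoothness and step-size conditions (Jin et al., 2020). The "if" direction of Theorem 2.1 is the envelope argument behind that remedy. Theorem 2.1 shows that no other sampler has this property, and Theorem 2.2 determines when the step-size condition can be removed.

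Our tools have several sources. The connection between cycles and non-integrable vector fields comes from revealed preference theory (Ville, 1946; Hurwicz & Richter, 1979), and Lemma A.2 adapts its symmetry and sign conditions. Reward-weighted likelihood is an EM algorithm when the reward is fixed (Dayan & Hinton, 1997). Our monotonicity proof, for a moving reward, is a concave–convex argument (Yuille & Rangarajan, 2003). With exponential weights it is closely related to posterior regularization (Ganchev et al., 2010). Parts (b) and (c) of Theorem 2.3 use the methods of Bolte et al. (2014) and of Csiszár & Tusnády (1984).

The loss (2) is not new in itself. It is a variational form, in the sense of Nguyen et al. (2010), of a divergence of Lin (1991). Exponential losses on generated samples are also used by Arbel et al. (2021). To our knowledge, the characterizations above and the resulting guarantees for cooperative training with two limited networks are new.

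## 6. Conclusion

With limited networks, the discriminator's loss and the generator's weights cannot be chosen separately. For convex discriminator classes, alignment characterizes stability at vanishing learning rates. Together with log-convexity, it characterizes the links that are stable at all step sizes. This answers the closing question of Lamprier et al. with a specific loss.

The results have limits. The counterexamples are worst-case constructions, and we report no experiments. For nonconvex generator families, the limit need not be globally optimal. The discriminator must be trained nearly to optimality, so schemes that take one gradient step per network are not covered.

## A. Appendix

Functions on $\mathcal Y$ are treated as vectors, with coordinatewise operations. Unindexed sums run over $\mathcal Y$, and $n=|\mathcal Y|\ge4$.

### A.1. A convex potential

Let $w=b+c$ be positive and log-convex. For $u\in\mathbb R^{\mathcal Y}$, define
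$$\Psi(u)=\min_{f\in\mathcal F}\Big\{\mathbb E_{p_d}[a(f)]+\sum e^{u}\,w(f)\Big\}.$$
Let $g(u)=e^u\,w(f)$, where $f$ attains the minimum. For $p\in\Delta$, we have $\Psi(\log p)=\Phi(p)+c$ and $g(\log p)=p\,w(f_p)$. For positive vectors, let
$$K(g\|g')=\sum\big(g\log(g/g')-g+g'\big)\ge0 .$$

**Lemma A.1.** *The function $\Psi$ is convex and $C^1$, with gradient $g$. For all $u,u'$,*
$$\Psi(u')\ge\Psi(u)+\langle g(u),u'-u\rangle+K\big(g(u)\|g(u')\big).\tag{3}$$

*Proof.* Each term $\exp\big(u(y)+\log w(f(y))\big)$ is jointly convex in $(u,f)$. Minimizing a jointly convex function over the convex set $\mathcal F$ preserves convexity, so $\Psi$ is convex.

Using the minimizer at $u$ as a candidate at $u+v$ gives
$$\Psi(u+v)\le\Psi(u)+\langle g(u),e^v-1\rangle .\tag{4}$$
Any subgradient $z$ at $u$ therefore satisfies $\langle z,v\rangle\le\langle g(u),e^v-1\rangle$ for all $v$. Letting $v\to0$ shows that $z=g(u)$. A finite convex function with unique subgradients is $C^1$.

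Finally, convexity at $u$ and (4) at $u'$ give
$$\Psi(u)+\langle g(u),u'+v-u\rangle\le\Psi(u'+v)\le\Psi(u')+\langle g(u'),e^v-1\rangle .$$
Taking $v=\log(g(u)/g(u'))$ yields (3). ∎

### A.2. Local conditions for cycles

Fix $p_d$ and $\mathcal F$, and put $\Omega(p)=q_p/p$. Suppose that $\Omega$ is $C^1$ near some $p\in\Delta$ and that $\Omega(p)$ is not a constant vector. Define
$$N=\Big\{v:\sum v=0,\ \langle\Omega(p),v\rangle=0\Big\},\qquad B(v,v')=\langle\partial_v\Omega(p),v'\rangle .$$

**Lemma A.2.** *(1) If $B$ is not symmetric on $N$, there is a rotating family.*

*(2) If $S(v):=\sum\Omega(p)v^2/p+B(v,v)<0$ for some $v\in N$, there is a cycle of length two.*

*Proof.* (1) Choose $v_1,v_2\in N$ with $\kappa=\frac12\big(B(v_1,v_2)-B(v_2,v_1)\big)>0$. Since $\Omega(p)$ is not constant, there is $v_3$ with $\sum v_3=0$ and $\langle\Omega(p),v_3\rangle=1$.

Let $\zeta(\theta)=v_1\cos\theta+v_2\sin\theta$. The mean of $B(\zeta,\dot\zeta)$ over a period is $\kappa$. Hence there is a periodic function $z$ with $\dot z=\kappa-B(\zeta,\dot\zeta)$. Set $p_\theta=p+r\zeta+r^2zv_3$. As $r\to0$, uniformly in $\theta$,
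$$\mathbb E_{q_{p_\theta}}[\partial_\theta\log p_\theta]=\langle\Omega(p_\theta),\dot p_\theta\rangle=r^2\big(\dot z+B(\zeta,\dot\zeta)\big)+o(r^2)=\kappa r^2+o(r^2).$$
This is positive for small $r$.

(2) Let $p_\pm=p\pm rv$. Then $\log(p_+/p_-)=2rv/p+O(r^3)$ and
$$q_{p_\pm}=p\,\Omega(p)\pm r\big(v\,\Omega(p)+p\,\partial_v\Omega(p)\big)+o(r).$$
Since $\langle\Omega(p),v\rangle=0$, both $\Gamma(p_+,p_-)$ and $\Gamma(p_-,p_+)$ equal $-2r^2S(v)+o(r^2)$. ∎

For the better of two samples, freeze a discriminator that ranks four texts in increasing order. Then $\Omega(p)(y)=2\sum_{y'<y}p(y')+p(y)$. At the uniform $p$, the vectors $v=(1,-2,1,0)$ and $v'=(0,1,-2,1)$ lie in $N$. They give $B(v,v')=2$ and $B(v',v)=-2$, which proves the claim of Section 3.2.

We will also need the response of a one-parameter discriminator. Fix $(p,f)$ and $\phi\ne0$. Let $\mathcal F=\{f+s\phi:|s|\le s_0\}$, with $s_0>0$ small enough that $\mathcal F\subset I^{\mathcal Y}$. Suppose that
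$$\sum\phi\,\big(p\,b'(f)+p_d\,a'(f)\big)=0.\tag{5}$$
Then $f_p=f$. By the implicit function theorem, the optimal discriminator is $C^1$ near $p$, with
$$\partial_vf_p=-\frac{\langle b'(f)\phi,v\rangle}{H}\,\phi,\qquad H=\sum\phi^2\big(p\,b''(f)+p_d\,a''(f)\big)>0.\tag{6}$$

### A.3. Proof for Theorem 2.1

**Sufficiency.** The minimizer $f_p$ is unique and continuous in $p$, so Danskin's theorem gives $\frac{d}{d\theta}\Phi(p_\theta)=\langle b(f_{p_\theta}),\dot p_\theta\rangle$. Under (1), the policy gradient is a positive multiple of this derivative, because $\sum\dot p_\theta=0$. It cannot be positive all along a closed curve.

**Necessity.** Assume that no rotating family exists when $\mathcal F$ is a point or a segment. Use $\beta=b(f)$ as coordinates for the scores, and write $\omega(p,\beta)=h(p,f)/p$. By order preservation and continuity, $\omega(y)=\omega(y')$ exactly when $\beta(y)=\beta(y')$. In particular, (1) holds for constant $f$.

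*Step 1: a constraint on the Jacobian.* Fix $p$ and a nonconstant $f$, and let $J=\partial\omega/\partial\beta$ at this point. Lemma A.2(1) with $\mathcal F=\{f\}$ shows that the form $B_0$ obtained by differentiating in $p$ alone is symmetric on $N$.

Consider the directions $\phi$ such that
$$\min_y\big(-a'(f)\phi\big)(y)<\sum p\,b'(f)\phi<\max_y\big(-a'(f)\phi\big)(y).$$
They form an open set. It is nonempty, since it contains every $\phi\ne0$ with $\sum p\,b'(f)\phi=0$. For each such direction, some $p_d$ satisfies (5). With $\psi=b'(f)\phi$, equation (6) gives
$$B(v,v')=B_0(v,v')-H^{-1}\langle\psi,v\rangle\langle J\psi,v'\rangle .$$
This form must also be symmetric on $N$. Therefore
$$\langle\psi,v\rangle\langle J\psi,v'\rangle=\langle\psi,v'\rangle\langle J\psi,v\rangle\qquad(v,v'\in N).\tag{7}$$
The identity is polynomial in $\psi$ and holds on an open set, so it holds for all $\psi$.

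Let $\pi\psi$ be the restriction of $\langle\psi,\cdot\rangle$ to $N$. The map $\pi$ has kernel $\operatorname{span}(\mathbf 1,\omega)$ and rank $n-2\ge2$. By (7), $\pi J\psi=\kappa(\psi)\,\pi\psi$ for some scalar $\kappa(\psi)$ whenever $\pi\psi\ne0$.

If $\pi\psi$ and $\pi\psi'$ are independent, applying this to $\psi+\psi'$ gives $\kappa(\psi)=\kappa(\psi')$. If they are parallel, compare each with a third, independent vector. So $\kappa$ does not depend on $\psi$, and by density
$$J\psi\in\kappa\psi+\operatorname{span}(\mathbf 1,\omega)\qquad\text{for all }\psi.\tag{8}$$

*Step 2: integration.* Keep $p$ fixed. Label the texts so that $\beta_1\ne\beta_2$, and fix these two values. Let the other coordinates range over the box $b(I)^{n-2}$. Relation (8) holds throughout the box, with $\kappa$ depending on the point. For $j\ge3$, define
$$\rho_j=\frac{\omega_j-\omega_1}{\omega_2-\omega_1}.$$
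This ratio is unchanged by scaling $\omega$ or adding a constant to it. So for $j,k\ge3$, relation (8) gives
$$\frac{\partial\rho_j}{\partial\beta_k}=\frac{\kappa}{\omega_2-\omega_1}\,\mathbf 1_{j=k}.$$
Thus $\rho_j$ depends only on $\beta_j$, and $\rho_j'(\beta_j)=\rho_k'(\beta_k)$ everywhere on the box. There are at least two free coordinates, so each $\rho_j$ is affine.

Equal scores have equal weights, so $\rho_j(\beta_1)=0$ and $\rho_j(\beta_2)=1$. Hence $\rho_j=(\beta_j-\beta_1)/(\beta_2-\beta_1)$. It follows that $\omega=\lambda(\beta+c)$ for some $c$, with $\lambda=(\omega_2-\omega_1)/(\beta_2-\beta_1)>0$. This is (1). ∎

### A.4. Proof for Theorem 2.2

**Sufficiency in (i) and (ii).** For a log-convex link $w=b+c$, inequality (3) gives
$$\Phi(p')\ge\Phi(p)+\sum p\,w(f_p)\log(p'/p).\tag{9}$$
A positive gain thus strictly increases $\Phi$, which excludes cycles.

In (ii), a positive gain means that $\sum p\,e^{f_p}\log(p'/p)>c\,KL(p\|p')$. If $c\ge0$, then (9) with $w=\exp$ again shows that $\Phi$ strictly increases.

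**Necessity in (i) and (ii).** On a rotating family,
$$\Gamma(p_\theta,p_{\theta+\eta})=\eta\,\mathbb E_{q_{p_\theta}}[\partial_\theta\log p_\theta]+o(\eta)$$
uniformly in $\theta$, so a fine discretization is a cycle. A stable sampler is therefore aligned.

Near a nonconstant $f$, we then have $\omega=\lambda(b(f)+c)$, where $\lambda>0$ and $c$ are $C^1$ functions of $(p,f)$. Here $N=\{\mathbf 1,b(f)\}^\perp$, so the derivatives of $\lambda$ and $c$ do not contribute to $B$ on $N$. By (6) and Lemma A.2(2), stability requires
$$\sum\big(b(f)+c\big)\frac{v^2}p\ \ge\ \frac{\langle b'(f)\phi,v\rangle^2}{H}\qquad(v\in N),\tag{10}$$
whenever (5) holds.

For (i), alignment makes any three points $(b(s),w(s))$ collinear. So $w$ is a positive multiple of $b+c$ for a constant $c$. Given $s\in I$, choose $s'\ne s$ and take
$$p\text{ uniform},\qquad f=(s,s,s',\dots,s'),\qquad\phi=e_1-e_2,\qquad v=p\phi,$$
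with $p_d$ concentrated on text 3. Then (5) holds and $v\in N$. Inequality (10) becomes $(b(s)+c)\,b''(s)\ge b'(s)^2$, which is log-convexity.

For (ii), take any $p$ and any nonconstant $f$. Since $n\ge4$, there is $\phi\ne0$ with $\phi_1=0$ and $\sum p\phi=\sum p\,e^f\phi=0$. Let $v=p\phi$, and concentrate $p_d$ on text 1. Again (5) holds and $v\in N$. Moreover,
$$H=\langle e^f\phi,v\rangle=\sum p\,e^f\phi^2 .$$
So (10) reduces to $c\sum p\phi^2\ge0$. For constant $f$, we may take $c=0$.

**Part (iii).** Let $p_1,\dots,p_k$ be a cycle, with indices taken modulo $k$. Necessarily $k\ge2$. The extra token takes values in $\{\circ,1,\dots,k\}$. For small $\delta>0$, define its law $\tau_i$ by
$$\tau_i(i)=\delta,\qquad\tau_i(i-1)=\delta^3,\qquad\tau_i(j)=e^{-1/\delta^2}\ \text{ for the other }j\ne\circ,$$
with the remaining mass on $\circ$. As $\delta\to0$,
$$KL(\tau_i\|\tau_{i+1})\le2\delta\log(1/\delta)+\delta-\log\tau_{i+1}(\circ)\to0 .$$
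For $j\notin\{i,i+1\}$, we have $KL(\tau_i\|\tau_j)\ge1/\delta-\log(k+1)\to\infty$.

Let $\mathcal G=\{p_i\otimes\tau_i\}_{i\le k}$. The target of $p_i\otimes\tau_i$ is $q_{p_i}\otimes\tau_i$. Its divergence to the $j$-th generator is $KL(q_{p_i}\|p_j)+KL(\tau_i\|\tau_j)$. Since $\Gamma(p_i,p_{i+1})>0$, for small $\delta$ the unique minimizer is $j=i+1$. ∎

### A.5. Proof for Theorem 2.3

Write $u_t=\log p_t$ and $g_t=g(u_{t-1})=Z_tq_t$. Part (a) is inequality (9).

**Part (b).** We use the following form of the Kurdyka–Łojasiewicz inequality. It combines the o-minimality of the real exponential field (Wilkie, 1996), the inequality for definable functions (Bolte et al., 2007; Attouch et al., 2010), and its uniform version (Bolte et al., 2014, Lemma 6).

> Let $F$ be proper, lower semicontinuous and definable, with a constant finite value $F_\infty$ on a compact set $C$. Then there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\eta)$, such that
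> $$\varphi'(F(u)-F_\infty)\operatorname{dist}(0,\partial F(u))\ge1$$
> whenever $\operatorname{dist}(u,C)<\eta$ and $F_\infty<F(u)<F_\infty+\eta$. Here $\partial$ is the limiting subdifferential.

Let $U=\{\log p:p\in\mathcal G\}$, a compact definable set. Let $F=-\Psi$ on $U$ and $F=+\infty$ elsewhere. Put $d_t=\|g_{t+1}-g_t\|_2$.

The entries of each $g_t$ are at most $\bar w$, so $K(g_t\|g_{t+1})\ge d_t^2/(2\bar w)$. Since the gain is nonnegative, (3) gives
$$F(u_{t-1})-F(u_t)\ge d_t^2/(2\bar w).\tag{11}$$
An exact refit maximizes $\langle g_t,\cdot\rangle$ over $U$, so $g_t$ is a Fréchet normal to $U$ at $u_t$. As $\nabla\Psi(u_t)=g_{t+1}$, we get $g_t-g_{t+1}\in\partial F(u_t)$. Hence $\operatorname{dist}(0,\partial F(u_t))\le d_t$.

The values $F(u_t)$ decrease to a limit $F_\infty$. This is the value of $F$ on the compact set $C$ of limit points of $u_t$, and $\operatorname{dist}(u_t,C)\to0$. If $F(u_t)=F_\infty$ for some $t$, then $g_t$ is eventually constant by (11).

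Otherwise, put $\varphi_t=\varphi(F(u_t)-F_\infty)$ for large $t$. The quoted inequality gives $d_t>0$ and, with concavity and (11),
$$\varphi_t-\varphi_{t+1}\ge\frac{d_{t+1}^2}{2\bar w\,d_t}.$$
By the inequality of arithmetic and geometric means, $2d_{t+1}\le d_t+2\bar w(\varphi_t-\varphi_{t+1})$. Summing shows that $\sum_td_t<\infty$.

In both cases $g_t$ converges to some $g_\infty$. Since $\mathcal F$ is compact, $Z_t$ is bounded away from zero, so $q_t$ converges too.

Let $u_\infty\in C$. Continuity gives $g(u_\infty)=g_\infty$. Passing to the limit in $\langle g_t,u_t\rangle\ge\langle g_t,u\rangle$, for $u\in U$, shows that $u_\infty$ is an exact refit of its own target.

Under the last two assumptions of (b), the objective defining $\Psi$ is jointly strictly convex. Indeed, its first term is strictly convex along any segment where $f$ varies, and its second term is strictly convex along any segment where only $u$ varies. The minimum is attained, so $\Psi$ is strictly convex and $g$ is injective. Thus $C$ is a single point, and $p_t$ converges.

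**Part (c).** Take any $p^*\in\mathcal G\cap\Delta$, and put $u^*=\log p^*$ and $g^*=g(u^*)$. Optimality of $p_t$ along the segment towards $p^*$ gives $\sum g_t\,p^*/p_t\le\sum g_t$. Using $\log x\le x-1$,
$$\langle g^*,u^*-u_t\rangle=\sum g^*\log\frac{g^*}{g_t}+\sum g^*\log\frac{g_t\,p^*}{g^*p_t}\le K(g^*\|g_t).$$
Apply (3) with $u=u^*$ and $u'=u_{t-1}$, and then the last inequality:
$$\Phi(p^*)-\Phi(p_{t-1})\le\langle g^*,u^*-u_{t-1}\rangle-K(g^*\|g_t)\le\langle g^*,u_t-u_{t-1}\rangle .$$
Sum over $t\le T$. By (a), together with $u_T\le0$ and $\sum g^*\le\bar w$,
$$T\big(\Phi(p^*)-\Phi(p_T)\big)\le\langle g^*,u_T-u_0\rangle\le\bar w\log\big(1/\min_yp_0(y)\big).$$
Finally, $\Phi$ is continuous, and $\mathcal G\cap\Delta$ is dense in $\mathcal G$ because $\mathcal G$ is convex and contains $p_0$. ∎

### A.6. Proof for Theorem 3.1

Consider one round. Here $w=\exp$, $c=0$, and all weights are below 1. Put
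$$u=\log p,\qquad v=[\log(p'/p)]_M,\qquad G=\mathbb E_p[Dv].$$
We have $p\,e^v\le p'+e^{-M}p$. Using $f_{p'}$ as a candidate therefore gives
$$\Psi(u+v)\le\Phi(p')+e^{-M}.$$

Let $\lambda=\sqrt\varepsilon/M$, so that $|\lambda v|\le1$. Use $\hat f$ as a candidate, with $e^x\le1+x+x^2$ for $|x|\le1$:
$$\Psi(u-\lambda v)\le\Psi(u)+\varepsilon-\lambda G+\lambda^2M^2 .$$
Convexity of $\Psi$ now gives
$$\Psi(u+v)-\Psi(u)\ge\frac{\Psi(u)-\Psi(u-\lambda v)}{\lambda}\ge G-2M\sqrt\varepsilon .$$
Combining these bounds,
$$\Phi(p')\ge\Phi(p)+G-e^{-M}-2M\sqrt\varepsilon=\Phi(p)+G-\gamma/4 .$$

Conditionally on the past, step 3 averages independent variables in $[-M,M]$ with mean $G$. By Hoeffding's inequality and a union bound, the first $T$ averages are all within $\gamma/4$ of their means with probability at least $1-\delta$.

On this event, acceptance implies $G\ge3\gamma/4$, so $\Phi$ increases by at least $\gamma/2$. Rejection implies $G<5\gamma/4$. If $T$ proposals were accepted, $\Phi$ would increase by at least 1, contradicting $1\le\Phi\le1+\log2$. ∎

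### A.7. Proof for Proposition 4.1

For $|x|<1$, the four texts with $j\ne*$ have positive mass under both distributions, and the three features are linearly independent on them. The loss is therefore coercive with a positive definite Hessian. Its minimizer $\theta(x)$ is unique and smooth.

An exact refit maps $x$ to $R(x)=\mathbb E_q[\xi]$, where $q\propto p_xD$. By symmetry in $\xi$, the functions $R$ and $\theta_2$ are odd, while $\theta_0$ and $\theta_1$ are even.

At $x=0$, we have $\theta_2=0$, so $D(\xi,j)=D_j$ does not depend on $\xi$. As $\delta\to0$, the convex loss in $(\theta_0,\theta_1)$ converges locally uniformly to the loss without the token $*$. The unique minimizer of that limit is $(0,1)$, since $\log(\sigma(j)/\sigma(-j))=j$. Hence $D_{\pm1}\to\sigma(\pm1)$, and $1-D_*\le\delta^9$ for small $\delta$.

Differentiating the optimality condition for $\theta_2$, and then the definition of $R$, gives
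$$\theta_2'(0)=-\frac{\sum_j\mu_jD_j\phi_j}{\sum_j(\mu_j+\nu_j)D_j(1-D_j)\phi_j^2},\qquad R'(0)=1+\theta_2'(0)\,\frac{\sum_j\mu_jD_j(1-D_j)\phi_j}{\sum_j\mu_jD_j}.$$
The sum $\sum_j\mu_jD_j\phi_j$ is asymptotic to $1/\delta$, and the other three sums have finite positive limits. So $R'(0)\to-\infty$. Fix $\delta$ small enough that $R'(0)<-1$. Then $0$ is repelling, and $R(x)+x<0$ for small $x>0$.

The optimal loss is at most $2\log2$, so $D(1,1)$ is bounded below uniformly in $x$. As $x\to1$, the mass of $p_xD$ on $\{\xi=1\}$ thus stays bounded below. Its mass on $\{\xi=-1\}$ is at most $(1-x)/2$. Therefore $R(x)\to1$.

By the intermediate value theorem, $R(x)=-x$ for some $x\in(0,1)$. Since $R$ is odd, $\{x,-x\}$ is an orbit of period two. ∎
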